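\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Why Does Log-Uniform Concentration Yield Harmonic Decay on Long Lists? An Elementary Proof of the Stolicki--Boratyn Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that the vote of an open list of $n$ candidates is divided according to a symmetric Dirichlet distribution, that the list is sorted by vote share, and that the total concentration is log-uniform on $[\theta_0, \Theta]$, where $\theta_0 > 0$ is fixed. Stolicki and Boratyn showed that, as first $n$ and then $\Theta$ tend to infinity, the ratio of the expected shares of the $k$-th and the first candidate has an explicit limit, which decays as $1/k$. Their proof uses Kingman's limit theorem, the Poisson process representation of the Poisson--Dirichlet distribution, and inequalities for the exponential integral. We prove the whole theorem without these tools. The expected share of a position is the probability that a random voter chooses it. This probability is a mixture of binomial probabilities, so its limit follows from the Poisson approximation. The variance of a beta distribution then gives one bound that justifies both passages to the limit and shows that the weight of the leader is finite. The same bound shows that if $n$ and $\Theta$ tend to infinity together, the limits at all fixed positions are preserved if and only if $\log \Theta = o(n)$.
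\end{abstract}

\section{\label{secIntro}Introduction}

\subsection{\label{secMotivation}Motivation}

A count of the candidates on an electoral list is often more informative if the high positions count for more than the low ones. A convenient rule gives the $k$-th position a weight proportional to $1/k$. \citet{StolickiBoratyn26}, who survey the uses of such weights, have given this rule a probabilistic basis. They weight a position by its expected share of the list vote, on a sorted list whose shares are symmetric Dirichlet with a log-uniform total concentration. Their main theorem computes the relative weights in the limit of a long list and of an unbounded upper end of the prior, and it implies that those weights decay as $1/k$.

The theorem concerns one expectation at a time. Its proof, however, passes through the joint limit law of all the ranked shares and through a description of that law by an infinite point process. We show that a calculation on the finite list is enough.

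\subsection{\label{secContribution}Contribution}

\textbf{First.} We follow a single random voter. Under symmetric Dirichlet shares, the number of candidates who outpoll that voter's candidate is a mixed binomial variable (Lemma~\ref{lem:voter}). When the list grows with its total concentration fixed, the binomial probabilities tend to Poisson probabilities, and the limiting expected shares can be read off (Proposition~\ref{prop:sparse}). This replaces all use of Poisson--Dirichlet theory.

\textbf{Second.} We observe that, with total concentration $\theta$, every expected ordered share lies within $\theta^{-1/2}$ of $1/n$ (Lemma~\ref{lem:bound}). This replaces the estimates of special functions. Together with one integration of the Poisson probabilities, these two steps prove all three parts of the theorem under its original assumptions (Theorem~\ref{thm:random}).

\textbf{Third.} Since the bound does not depend on $n$, the same argument covers priors whose upper end $\Theta$ tends to infinity with $n$, the lower end being fixed. The limiting ratios at all fixed positions are then unchanged exactly when $\log \Theta = o(n)$ (Proposition~\ref{prop:joint}).

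Theorem~\ref{thm:random} is due to Stolicki and Boratyn, and Proposition~\ref{prop:sparse} is classical. What we offer is a simpler route to the former, together with the extension just described. Apart from basic integration theory, the argument uses only two textbook facts, both stated in Section~\ref{secModel}.

Section~\ref{secEarlier} discusses earlier work. The two lemmas are proved in Section~\ref{secModel}, the limit for a fixed concentration in Section~\ref{secFixed}, and the theorem in Section~\ref{secRandom}. Section~\ref{secDiscussion} compares the two proofs.

\subsection{\label{secNotation}Notation}

We write $[n] := \{1, \dots, n\}$, and $v_{(k)}$ for the $k$-th largest coordinate of a vector $\mathbf{v}$. For $a, x > 0$, $j \in \{0, 1, \dots\}$, and $\lambda \ge 0$, put
\[
    \Gamma(a, x) := \int_x^\infty t^{a-1} e^{-t} \,dt, \qquad
    E_1(x) := \int_x^\infty t^{-1} e^{-t} \,dt, \qquad
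    p_j(\lambda) := \frac{\lambda^j e^{-\lambda}}{j!},
\]
with $0^0 := 1$. The binomial probabilities are $b_j(m, q) := \binom{m}{j} q^j (1-q)^{m-j}$. All gamma distributions have unit scale. The Dirichlet distribution with positive parameters $(a_1, \dots, a_n)$ is the distribution on the probability simplex whose density is proportional to $\prod_{i=1}^n v_i^{a_i - 1}$.

\section{\label{secEarlier}Existing Derivations of Expected Ordered Shares}

The work closest to ours falls into three groups.

\emph{Poisson--Dirichlet arguments.} The only earlier proof of Theorem~\ref{thm:random} known to us is that of \citet[Proposition~3 and Theorem~1]{StolickiBoratyn26}. It invokes the convergence of ranked Dirichlet vectors to the Poisson--Dirichlet distribution \citep{Kingman75}. It then represents the limit by the normalized points of a Poisson process, uses the independence of the normalized points from their sum, and integrates the density of the $k$-th largest point. The resulting integral goes back to \citet{SheppLloyd66} for $\theta = 1$; for general $\theta$, see \citet{Watterson76} and \citet{Griffiths88}. \citet{MendoncaNegret26} obtain it for the largest component, also through the Poisson process.

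\emph{Finite-dimensional arguments.} Working with finitely many gamma variables is not a new idea. According to \citet[Remark~4.3]{MendoncaNegret26}, \citet{Holst01} derives the moments of the largest Poisson--Dirichlet component in a finite-dimensional Dirichlet setting. \citet{BoseEtAl08} study the maxima of gamma arrays and of Dirichlet vectors, including the case of a convergent total shape parameter. \citet{SochAllefeld16} write the probability that a given Dirichlet coordinate is the largest as a single integral, by the conditioning that we use in Lemma~\ref{lem:voter}. The Poisson approximation of the number of exceedances is the standard approach to the $k$-th largest observation of a sample \citep[ch.~2]{LeadbetterEtAl83}.

\emph{Size-biased sampling.} The candidate of a random voter is a size-biased pick. That such a pick raises one Dirichlet parameter by one is well known \citep{PatilTaillie77,PitmanTran15}. Reading an expected ranked frequency as a probability is likewise familiar from population genetics \citep{WattersonGuess77}.

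\begin{remark}
    We claim no priority for any of these devices. Our point is that, combined with a second-moment bound, they reduce the theorem to a few lines of calculus. The evaluation of the integral over $\theta$ in the second half of our proof is, up to notation, that of Stolicki and Boratyn.
\end{remark}

\section{\label{secModel}Model}

Let $\mathbf{V} = (V_1, \dots, V_n)$ be the vote shares of the $n \ge 2$ candidates of a list. The first two assumptions of \citet{StolickiBoratyn26} are as follows.

\begin{enumerate}[topsep=2pt,leftmargin=*,label=(\textbf{A\arabic*})]
    \item (sorting) Position $k$ is held by the candidate with share $V_{(k)}$.
    \item (symmetric Dirichlet shares) The distribution of $\mathbf{V}$ is Dirichlet with parameters $(\alpha, \dots, \alpha)$, where $\alpha > 0$.
\end{enumerate}

\begin{definition}[Expected shares and total concentration]
    Under \textbf{A2}, we write $\pi^{(n)}_k(\alpha) := \mathbb{E}(V_{(k)})$ for $k \in [n]$, and we call $\theta := n\alpha$ the \emph{total concentration}.
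\end{definition}

We use the following textbook facts; see \citet[ch.~49]{KotzEtAl00} and \citet[ch.~VI]{Feller68}, respectively.

\begin{enumerate}[topsep=2pt,leftmargin=*,label=(\textbf{F\arabic*})]
    \item Independent gamma variables with shapes $a_1, \dots, a_n$, divided by their sum, form a Dirichlet vector with parameters $(a_1, \dots, a_n)$. Its $i$-th coordinate is a beta variable with mean $\mu_i := a_i / a$ and variance $\mu_i (1 - \mu_i)/(a + 1)$, where $a := a_1 + \dots + a_n$.
    \item If $m \to \infty$ and $mq \to \lambda \in (0, \infty)$, then $b_j(m, q) \to p_j(\lambda)$ for each fixed $j$.
\end{enumerate}

\begin{lemma}[A random voter] \label{lem:voter}
    Let $q_\alpha(x) := \Gamma(\alpha, x)/\Gamma(\alpha)$. Under \textbf{A2}, for all $k \in [n]$,
    \begin{equation}
        \pi^{(n)}_k(\alpha) = \frac{1}{\Gamma(1 + \alpha)} \int_0^\infty b_{k-1}\bigl(n - 1, q_\alpha(x)\bigr) \, x^{\alpha} e^{-x} \,dx.  \label{eq:voter}
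    \end{equation}
\end{lemma}

\begin{proof}
    Ties have probability zero, so by symmetry
    \[
        \pi^{(n)}_k(\alpha) = \mathbb{E}\bigl(n V_1 \, \mathbf{1}\{\text{exactly $k-1$ of $V_2, \dots, V_n$ exceed $V_1$}\}\bigr).
    \]
    Since $\mathbb{E}(nV_1) = 1$, multiplying the density of $\mathbf{V}$ by $nv_1$ gives another probability density, namely the Dirichlet density with parameters $(1 + \alpha, \alpha, \dots, \alpha)$. Division by a sum does not change ranks. By \textbf{F1}, therefore, $\pi^{(n)}_k(\alpha)$ is the probability that exactly $k - 1$ of $n - 1$ independent gamma variables of shape $\alpha$ exceed an independent gamma variable $X$ of shape $1 + \alpha$. Given $X = x$, they do so independently, each with probability $q_\alpha(x)$. This is (\ref{eq:voter}).
\end{proof}

In electoral terms, the factor $nV_1$ conditions on a randomly selected voter having chosen candidate~$1$, and (\ref{eq:voter}) is the distribution of that candidate's rank.

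\begin{lemma}[A uniform bound] \label{lem:bound}
    Under \textbf{A2}, $\bigl|\pi^{(n)}_k(\alpha) - 1/n\bigr| \le \theta^{-1/2}$ for all $k \in [n]$.
\end{lemma}

\begin{proof}
    By Jensen's inequality and \textbf{F1},
    \[
        \Bigl(\pi^{(n)}_k(\alpha) - \frac{1}{n}\Bigr)^2
        \le \mathbb{E}\Bigl(\Bigl(V_{(k)} - \frac{1}{n}\Bigr)^2\Bigr)
        \le \sum_{i=1}^n \operatorname{Var}(V_i)
        = \frac{1 - 1/n}{\theta + 1} \le \frac{1}{\theta}. \qedhere
    \]
\end{proof}

\section{\label{secFixed}Fixed Total Concentration}

\begin{definition}[Sparse profile]
    For $\theta > 0$ and $k \ge 1$, let
    \begin{equation}
        \ell_k(\theta) := \int_0^\infty p_{k-1}\bigl(\theta E_1(x)\bigr) \, e^{-x} \,dx
        = \frac{\theta^{k-1}}{(k-1)!} \int_0^\infty E_1(x)^{k-1} e^{-\theta E_1(x) - x} \,dx.  \label{eq:profile}
    \end{equation}
\end{definition}

\begin{proposition}[Poisson limit] \label{prop:sparse}
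    For fixed $\theta > 0$ and $k \ge 1$, we have $\pi^{(n)}_k(\theta/n) \to \ell_k(\theta)$ as $n \to \infty$.
\end{proposition}

\begin{proof}
    Let $\alpha := \theta/n \to 0$. Once $\alpha \le 1$, we have $t^\alpha \le 1 + t$ for all $t > 0$. Dominated convergence thus gives $\Gamma(1 + \alpha) \to 1$ and $\Gamma(\alpha, x) \to E_1(x)$ for each $x > 0$, whence
    \[
        n q_\alpha(x) = \frac{\theta \, \Gamma(\alpha, x)}{\Gamma(1 + \alpha)} \longrightarrow \theta E_1(x).
    \]
    By \textbf{F2}, the integrand in (\ref{eq:voter}) tends to $p_{k-1}(\theta E_1(x)) e^{-x}$. It is at most $(1 + x) e^{-x}$, so the integrals converge as well.
\end{proof}

\section{\label{secRandom}Random Concentration}

The last assumption makes the total concentration log-uniform.

\begin{enumerate}[topsep=2pt,leftmargin=*,label=(\textbf{A\arabic*}),start=3]
    \item (random concentration) For some $0 < \theta_0 < \Theta < \infty$, the variable $\theta$ has density $1/(L\theta)$ on $[\theta_0, \Theta]$, where $L := \log(\Theta/\theta_0)$. Given $\theta$, the shares satisfy \textbf{A2} with $\alpha = \theta/n$.
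\end{enumerate}

\begin{definition}[Mixture weights]
    For $\theta_0 > 0$ and $k \ge 1$, let $g_k(\theta_0) := \int_{\theta_0}^\infty \ell_k(\theta) \theta^{-1} \,d\theta$.
\end{definition}

\begin{theorem}[\citealp{StolickiBoratyn26}] \label{thm:random}
    Under \textbf{A1}--\textbf{A3}, with $\theta_0 > 0$ fixed:
    \begin{enumerate}
        \item[(i)] for each $k \ge 1$,
        \begin{equation}
            \lim_{\Theta \to \infty} \lim_{n \to \infty} \frac{\mathbb{E}(V_{(k)})}{\mathbb{E}(V_{(1)})} = \frac{g_k(\theta_0)}{g_1(\theta_0)};  \label{eq:relative}
        \end{equation}
        \item[(ii)] for each $k \ge 2$,
        \[
            g_k(\theta_0) = \frac{1}{k-1} \sum_{j=1}^{k-1} \ell_j(\theta_0)
            \qquad \text{and} \qquad
            \int_0^\infty \ell_k(\theta) \theta^{-1} \,d\theta = \frac{1}{k-1};
        \]
        \item[(iii)] $g_1(\theta_0)$ is finite, and $g_1(\theta_0) = \int_0^\infty e^{-x} E_1\bigl(\theta_0 E_1(x)\bigr) \,dx$.
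    \end{enumerate}
\end{theorem}

\begin{proof}
    Conditioning on $\theta$ gives, for $n \ge k$,
    \begin{equation}
        L \Bigl(\mathbb{E}(V_{(k)}) - \frac{1}{n}\Bigr) = \int_{\theta_0}^{\Theta} \Bigl(\pi^{(n)}_k(\theta/n) - \frac{1}{n}\Bigr) \frac{d\theta}{\theta}.  \label{eq:centered}
    \end{equation}
    As $n \to \infty$, the integrand tends to $\ell_k(\theta)/\theta > 0$ by Proposition~\ref{prop:sparse}. By Lemma~\ref{lem:bound}, its absolute value is at most $\theta^{-3/2}$, which is integrable on $[\theta_0, \infty)$. Hence $0 < g_k(\theta_0) \le 2\theta_0^{-1/2}$, and $L \, \mathbb{E}(V_{(k)}) \to \int_{\theta_0}^{\Theta} \ell_k(\theta) \theta^{-1} \,d\theta$. Dividing by the case $k = 1$ and letting $\Theta \to \infty$ proves (i). We have also proved the finiteness in (iii).

    For the formulas, apply Tonelli's theorem to (\ref{eq:profile}) and substitute $\lambda := \theta E_1(x)$:
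    \begin{equation}
        g_k(\theta_0) = \int_0^\infty e^{-x} \int_{\theta_0 E_1(x)}^\infty p_{k-1}(\lambda) \, \frac{d\lambda}{\lambda} \,dx.  \label{eq:scale}
    \end{equation}
    For $k = 1$ the inner integral is $E_1(\theta_0 E_1(x))$ by definition, which completes (iii). For $k \ge 2$, let $P := p_0 + \dots + p_{k-2}$. The derivative of this sum telescopes to $P'(\lambda) = -p_{k-2}(\lambda) = -(k-1) p_{k-1}(\lambda)/\lambda$, and $P$ vanishes at infinity. The inner integral is therefore $P(\theta_0 E_1(x))/(k-1)$, and (\ref{eq:profile}) gives the first identity in (ii). The same calculation with $0$ in place of $\theta_0$ gives the second, because $P(0) = 1$.
\end{proof}

\begin{remark}
    Poisson probabilities sum to one, so $\sum_{j \ge 1} \ell_j(\theta_0) = 1$ by (\ref{eq:profile}). Part (ii) thus shows that $(k-1) g_k(\theta_0)$ increases to one, which is the harmonic decay of the weights.
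\end{remark}

The proof of (i) did not need $\Theta$ to stay fixed as $n$ grows. This leads to the following extension.

\begin{proposition}[Joint limit] \label{prop:joint}
    Let \textbf{A1}--\textbf{A3} hold with $\theta_0$ fixed and $\Theta = \Theta_n \to \infty$, and put $L_n := \log(\Theta_n/\theta_0)$. For each fixed $k \ge 1$,
    \begin{equation}
        \mathbb{E}(V_{(k)}) = \frac{1}{n} + \frac{g_k(\theta_0) + o(1)}{L_n} \qquad \text{as } n \to \infty.  \label{eq:joint}
    \end{equation}
    Moreover, $\mathbb{E}(V_{(k)})/\mathbb{E}(V_{(1)}) \to g_k(\theta_0)/g_1(\theta_0)$ holds for all $k \ge 1$ if and only if $\log \Theta_n = o(n)$.
\end{proposition}

\begin{proof}
    Extend the integrand in (\ref{eq:centered}) by zero to $\theta > \Theta_n$. It still tends to $\ell_k(\theta)/\theta$ and is still dominated by $\theta^{-3/2}$, which gives (\ref{eq:joint}). Writing $g_k$ for $g_k(\theta_0)$, we obtain
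    \[
        \frac{\mathbb{E}(V_{(k)})}{\mathbb{E}(V_{(1)})} = \frac{g_k + L_n/n + o(1)}{g_1 + L_n/n + o(1)}.
    \]
    If $L_n/n \to 0$, this tends to $g_k/g_1$. Otherwise $L_n/n \to c \in (0, \infty]$ along a subsequence, on which the ratio tends to $(g_k + c)/(g_1 + c)$, read as $1$ if $c = \infty$. That limit exceeds $g_k/g_1$ whenever $g_k < g_1$, and this holds for all large $k$, since $g_k \le 1/(k-1)$ by Theorem~\ref{thm:random}(ii).
\end{proof}

\begin{remark}
    \citet[Remark~10]{StolickiBoratyn26} examine numerically the case in which $\alpha$ is log-uniform on $[1/n, A]$. This is the case $\theta_0 = 1$ and $\Theta_n = An$, so for fixed $A$ the limiting ratios at fixed positions are those in (\ref{eq:relative}). The dependence on $A$ that they report concerns the entire profile of a finite list, about which Proposition~\ref{prop:joint} makes no claim.
\end{remark}

\section{\label{secDiscussion}Discussion}

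The original proof takes three results from Poisson--Dirichlet theory: the convergence of the ranked shares, the representation of their limit by a Poisson process, and the independence of the normalized points from their sum. Here none of them is used or reproved. Only the rank of one voter's candidate is needed, and its distribution is the explicit mixture (\ref{eq:voter}). The original proof also bounds the exponential integral from above and from below, in order to show that the integral in (iii) converges. Here that convergence follows from the variance of a single share, and the same estimate disposes of both limits in (i).

The calculation also shows where the harmonic rate comes from. On a long list, the number of candidates ahead of a random voter's choice is mixed Poisson with a mean proportional to $\theta$. The measure $d\theta/\theta$ is unaffected by the factor of proportionality, and $\int_0^\infty p_j(\lambda) \lambda^{-1} \,d\lambda = 1/j$ for $j \ge 1$.

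Our argument yields the whole of Theorem~\ref{thm:random}, but it does not yield the joint convergence in distribution of the ranked shares, which the theorem does not require. Nor have we revisited the other results of Stolicki and Boratyn, such as the geometric tail of the sparse profile or the numerical comparison with harmonic weights. Their modeling assumptions, including perfect sorting and the choice of prior, are retained unchanged.

\end{document}
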